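\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{teo}{Theorem}
\newtheorem*{nonteo}{Theorem}
\newtheorem{propi}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\at}[2]{\langle #1\rangle_{#2}}
\title{\bf How Much Independence Does Fuzzy Classification Aggregation Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two or more individuals classify $m$ objects into $p$ categories, using degrees of membership. For $m\geq3$, an optimal, zero unanimous and independent aggregator is known to be a Weighted Arithmetic Mean. We allow the social classification of an object to depend on other objects, each object being linked in this way to at most $k\geq1$ others. If $m>p\geq2$ and no two objects depend on each other, the characterization survives if, and only if, $m\geq\max\{p,3\}+2k$. A single mutual dependence destroys it. Even then, for $m>p\geq2$ and $k\geq60$, the category totals are forced to be a fixed weighted mean of the individual totals if, and only if, $m\geq p+2k$ and $m>(k+2)^2/4$. The rules that show these bounds to be sharp are anonymous and continuous, and keep every social degree within the range of the individual ones.

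\noindent{\it Keywords}: Classification Aggregation; Weighted Arithmetic Mean; Independence; Relevance.

\noindent{\it JEL Classification}: D71.
\end{abstract}

\section{Introduction}

The axiomatic study of collective classification grew out of the Group Identification Problem of \citet{kasher}. \citet{maniquet} consider $m$ objects and $p\geq3$ categories, none of which may be left empty, and prove that only dictatorships are unanimous and independent. Independence means that each object is classified using only the opinions about that object. The impossibility essentially persists when Unanimity is weakened \citep{cailloux}, and it has a quantitative version \citep{filmus} and a fuzzy version \citep{alcantud}. It can be avoided by allowing multiple memberships \citep{multiple}.

\citet{fioravanti} finds another way out. Each object is divided among the categories, and each category must receive a total of at least one. Building on \citet{aczel}, he shows that for $m\geq3$ three axioms characterize the Weighted Arithmetic Means (WAMs). They are Independence, Optimality (an agreed category total is respected), and Zero Unanimity (an agreed degree of zero is respected). \citet{meng} extends the result to a continuum of individuals and examines how far the last two axioms can be weakened. In particular, for $m>p\geq3$ either of them suffices together with Independence.

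All of these results keep Independence intact. Yet it is a demanding axiom in the application that motivates the fuzzy model, where a government divides the funds of each region among security, education, and health. If the inhabitants of one region use the hospitals of another, the proposals for the second region are relevant to the decision on the first. We ask how many such links can be admitted before rules other than the WAMs appear.

Weaker informational requirements have been studied for preferences by \citet{campbell} and \citet{fleurbaey}. The closest idea is that of \citet{dietrich}, who lets the collective judgment on a proposition depend on the propositions relevant to it, and proves impossibility theorems for yes/no judgments. We borrow his relevance-based axiom and bound by $k$ the number of objects linked to any given object. Independence is the case $k=0$. To our knowledge, no characterization of the WAMs under such an axiom has been given.

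Our first result concerns one-way relevance, in which no two objects are relevant to each other, although longer cycles are allowed. For $m>p$, Optimality and Zero Unanimity force a WAM exactly when
$$m\geq\max\{p,3\}+2k.$$
With $100$ regions and $10$ ministries, for instance, each region may be linked to $45$ others and no new rule appears, while with $46$ links one does. The case $m=p$ behaves differently. A single link breaks the characterization when $m=p+1$, but when $m=p$ every object may be linked to almost half of the others.

Our second result allows mutual relevance. Two objects can then trade shares, so the rule need not be a WAM. What may survive is that the national total of each ministry is a fixed weighted mean of the proposed totals. For $m>p$ and $k\geq60$, this is forced exactly when $m\geq p+2k$ and $m>(k+2)^2/4$. Thus, for a fixed number of categories and many objects, the totals withstand about $m/2$ links per object under one-way relevance, but only about $2\sqrt m$ under mutual relevance.

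Section~\ref{basic} sets out the model. Section~\ref{results} contains the results, and Subsection~\ref{indep} shows that Optimality and Zero Unanimity are both needed once there are links. Section~\ref{remarks} concludes.

\section{Basic Notions and Axioms}\label{basic}

Let $N=\{1,\ldots,n\}$, with $n\geq2$, be the set of individuals, $X$ a set of $m$ objects, and $P=\{1,\ldots,p\}$ the set of categories, with $m\geq p\geq2$. A {\it row} is a probability vector on $P$. We write $e_t$ for the row concentrated on $t$, and $\one$ for the vector of ones. For $v\in\mathbb R^P$, we denote by $v^+$ and $v^-$ its positive and negative parts, and by $\|v\|$ its $\ell_1$ norm. Inequalities and maxima of vectors are taken entry by entry.

If $c$ assigns a row $c(x)$ to each object, let $c(A)=\sum_{x\in A}c(x)$. We call $c$ a {\it fuzzy classification} if its vector of {\it totals} satisfies $c(X)\geq\one$. A {\it profile} $\bc=(c_1,\ldots,c_n)$ lists one fuzzy classification per individual, and a {\it fuzzy classification aggregation function} (FCAF) $\alpha$ maps each profile to a fuzzy classification.

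An FCAF is a {\it Weighted Arithmetic Mean} if there are weights $w_i\geq0$, summing to one, such that $\alpha(\bc)=\sum_iw_ic_i$ for all $\bc$. Equal weights give the {\it Arithmetic Mean}, whose outcome we denote by $\bar c$. An FCAF has {\it weighted totals} if there are such weights with $\alpha(\bc)(X)=\sum_iw_ic_i(X)$ for all $\bc$.

The first three axioms are those of \citet{fioravanti}.

\begin{defi}[Optimality]
An FCAF is optimal if $\alpha(\bc)(X)_t=\tau$ whenever $c_i(X)_t=\tau$ for all $i\in N$.
\end{defi}

\begin{defi}[Zero Unanimity]
An FCAF is zero unanimous if $\alpha(\bc)(x)_t=0$ whenever $c_i(x)_t=0$ for all $i\in N$.
\end{defi}

\begin{defi}[Fuzzy Consensus]
An FCAF satisfies Fuzzy Consensus if $\min_ic_i(x)_t\leq\alpha(\bc)(x)_t\leq\max_ic_i(x)_t$ for all $\bc$, $x$ and $t$.
\end{defi}

Fuzzy Consensus implies Zero Unanimity. An FCAF is {\it anonymous} if permuting the individuals never changes its outcome. We call it {\it regular} if it is optimal, anonymous and continuous, and satisfies Fuzzy Consensus.

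A {\it relevance structure} $R$ gives, for each object $x$, a set $R(x)\subseteq X\setminus\{x\}$ of objects relevant to $x$. Let $R[x]=R(x)\cup\{x\}$. Two objects are {\it linked} if at least one is relevant to the other. We write $L[x]$ for the set consisting of $x$ and the objects linked to it, and put $L[A]=\bigcup_{x\in A}L[x]$ and $U(x)=X\setminus L[x]$. The structure has {\it degree at most $k$} if no object is linked to more than $k$ others. It is {\it one-way} if $y\in R(x)$ implies $x\notin R(y)$. A {\it centre} of a set $S\subseteq X$ is an object $x\in S$ with $S\subseteq R[x]$.

\begin{defi}[$k$-Independence]
An FCAF is $k$-independent if there is a relevance structure $R$ of degree at most $k$ such that, for every $x$, we have $\alpha(\bc)(x)=\alpha(\bc')(x)$ whenever $\bc$ and $\bc'$ coincide on $R[x]$. It is one-way $k$-independent if $R$ can be chosen one-way.
\end{defi}

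For $k=0$, both versions are Independence. The axiom says which opinions may be consulted and places no restriction on how they are used.

\begin{exa}
Fix an object $x$, and let the weights $w_i(\bc)$ be any function of the opinions about $x$. The rule $\sum_iw_i(\bc)c_i$ is optimal, satisfies Fuzzy Consensus, and is one-way $(m-1)$-independent. In general it is not a WAM, so some bound on $k$ is needed.
\end{exa}

\section{Results}\label{results}

Our starting point is the following characterization.\footnote{The original statement adds Non-Dictatorship, which excludes exactly the WAMs that give one individual all the weight. See \citet{meng} for another proof.}

\begin{nonteo}{\em\citep{fioravanti}}
Let $m\geq3$ and $m\geq p\geq2$. An optimal FCAF is independent and zero unanimous if, and only if, it is a Weighted Arithmetic Mean.
\end{nonteo}

Our main result determines how many one-way links this theorem tolerates.

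\begin{teo}\label{main}
Let $m>p\geq2$ and $k\geq1$. Every optimal, zero unanimous and one-way $k$-independent FCAF is a Weighted Arithmetic Mean if, and only if,
$$m\geq\max\{p,3\}+2k.$$
When this inequality fails, there is a regular one-way $k$-independent FCAF that does not even have weighted totals.
\end{teo}

We first present two lemmas, which also cover the case $m=p$. Both assume that
\begin{equation}\label{hyp}
k\geq1,\qquad m\geq2k+3,\qquad\text{and either}\quad m=p\quad\text{or}\quad m\geq p+2k.
\end{equation}
For a relevance structure of degree at most $k$, this gives $|U(x)|\geq k+2$ and $U(x)\cap U(y)\neq\emptyset$ for all $x,y\in X$.

Let $h=1$ if $m=p$, and $h=k+1$ otherwise. Let $D_x$ be the convex set of arrays of rows $a=(a_i(y))_{i\in N,\,y\in R[x]}$ such that $a_i(R[x])\leq h\one$ for all $i$. The restriction of any profile to $R[x]$ lies in $D_x$. If $m>p$, every array of rows on $R[x]$ does.

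\begin{lema}\label{completion}
Assume \eqref{hyp}, and let $R$ have degree at most $k$. Let $x\in X$, $t\in P$, $a\in D_x$ and $V\subseteq U(x)$. For $i\in N$ and $u\in V$, let $\mu_i(u)\in\mathbb R^P$ be nonnegative vectors with
$$\sum_{u\in V}\|\mu_i(u)\|\leq1\qquad\text{and}\qquad \sigma_i:=a_i(R[x])+\sum_{u\in V}\mu_i(u)\leq h\one.$$
Then $a$ extends to a profile $\bc$ such that, for all $i$, we have $c_i(X)_t=h$, $c_i(u)\geq\mu_i(u)$ for $u\in V$, and $c_i(z)_t=0$ for $z\in L[x]\setminus R[x]$.
\end{lema}

\begin{proof}
Fix an individual and drop the index $i$. We first find a vector $\tau\geq\max\{\one,\sigma\}$ with $\tau_t=h$ and $\|\tau\|=m$. If $m=p$, take $\tau=\one$. Otherwise, note that $\sum_b(\sigma_b-1)^+\leq k$. This follows from $\sigma\leq(k+1)\one$ if at most one entry of $\sigma$ exceeds one, and from $\|\sigma\|\leq k+2$ if two or more do. Hence
$$h+\sum_{b\neq t}\max\{1,\sigma_b\}\leq(k+1)+(p-1)+k\leq m,$$
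and $\tau$ exists.

Place $a$ on $R[x]$ and $\mu(u)$ on each $u\in V$. The unfilled parts of the rows add up to $m-\|\sigma\|=\|\tau-\sigma\|$, and at least $k+1\geq h$ of this amount lies in $U(x)$. Put the missing amount $\tau_t-\sigma_t$ of category $t$ in $U(x)$, and fill the remaining space with the missing amounts of the other categories.
\end{proof}

Taking $V=\emptyset$, we see that every element of $D_x$ is the restriction of a profile. So a $k$-independent FCAF determines maps $\alpha_x$ on $D_x$, which give the social row of $x$.

We study these maps through finite differences. A {\it box} with base $a$ and edges $v_1,\ldots,v_r$ has the {\it corners} $a+\sum_{j\in J}v_j$, for $J\subseteq\{1,\ldots,r\}$. The {\it difference} of a function $f$ over the box is
$$\sum_J(-1)^{r-|J|}f\Big(a+\sum_{j\in J}v_j\Big).$$
It vanishes if some edge changes only variables on which $f$ does not depend. If an edge is split into a sum of consecutive steps, the difference is the sum of the differences over the resulting boxes, provided that their corners lie in the domain of $f$. In particular, a box in a convex set can be subdivided into boxes with arbitrarily short edges.

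If $\delta=(\delta_i)_{i\in N}$ is a list of vectors, each with entries summing to zero, $\at{\delta}{y}$ denotes the edge that adds $\delta_i$ to the row of individual $i$ for object $y$. An {\it $S$-box} has one edge $\at{\delta^y}{y}$ for each $y\in S$.

\begin{lema}\label{collapse}
Assume \eqref{hyp}. Every optimal, zero unanimous and one-way $k$-independent FCAF is independent.
\end{lema}

\begin{proof}
For $r\geq1$, consider the following statement.
\begin{quote}
$(H_r)$ For every $x$ and every $S\subseteq R(x)$ with $|S|=r$, the difference of $\alpha_x$ over every $S$-box in $D_x$ is zero.
\end{quote}
Statement $(H_{k+1})$ holds vacuously. Let $1\leq r\leq k$ and assume $(H_{r+1})$. Steps 1 to 4 prove $(H_r)$. Fix $x$, a set $S\subseteq R(x)$ with $|S|=r$, and a category $t$. Put $f=\alpha_x(\cdot)_t$ and $\eta=1/(p(k+1))$.

\medskip\noindent{\it Step 1. For every $S'\subseteq S$ there is $V\subseteq U(x)$ such that $S'\cup V$ has $r+1$ elements and no centre.}

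If $S'\neq S$, start with any $V\subseteq U(x)$ of the required size, which is at least two. If $S'=S$, start with $V=\{v\}$, where $v\in U(x)\cap U(y)$ for some $y\in S$. In this case $v$ is not a centre of $S\cup V$.

Suppose that $S'\cup V$ has a centre $z$. In both cases $V\setminus\{z\}\neq\emptyset$. Take $u\in U(x)\cap U(z)$, which lies outside $S'\cup V\subseteq R[z]$, and replace an element of $V\setminus\{z\}$ by $u$. Neither $z$ nor $u$ is a centre of the new set, as they are not linked. Any other element $y$ belongs to $R(z)$. Since $R$ is one-way, $z\notin R(y)$, and so $y$ is not a centre either.

\medskip\noindent{\it Step 2. Let $S'\subseteq S$. Consider a box in $D_x$ with $r+1$ edges: one edge $\at{\delta^y}{y}-\at{\delta^y}{x}$ for each $y\in S'$, and further edges of the form $\at{\zeta}{x}$ with $\|\zeta_i^+\|\leq\eta$ for all $i$. The difference of $f$ over this box is zero.}

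Let $a$ be the base. Take $V$ from Step 1, put $T=S'\cup V$, and write the further edges as $-\at{\delta^u}{x}$, one for each $u\in V$. We apply Lemma~\ref{completion} with $\mu_i(u)=(\delta_i^u)^-$. Its first condition holds because $(k+1)\eta\leq1$. Its second condition holds because each entry of $\sigma_i$ is the corresponding sum over $R[x]$ at some corner of the box. Let $\bc$ be the resulting profile, and define
$$\bc^J=\bc+\sum_{y\in J}\big(\at{\delta^y}{y}-\at{\delta^y}{x}\big),\qquad J\subseteq T.$$
On $R[x]$, these arrays are the corners of our box. Their rows on $V$ are nonnegative by the choice of $\mu$, and they have the same totals as $\bc$. So they are profiles, and Optimality gives $\sum_z\alpha(\bc^J)(z)_t=h$ for all $J$.

Take the alternating sum of these equations over $J$. It is enough to check that every $z\neq x$ contributes zero.
\begin{itemize}
\item If $x\in R(z)$, then $z\in L[x]\setminus R[x]$, because $R$ is one-way. All individuals give $z$ degree zero in category $t$ in every $\bc^J$, so Zero Unanimity applies.
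\item If $x\notin R(z)$ and $T\not\subseteq R[z]$, then some edge changes nothing in $R[z]$.
\item If $x\notin R(z)$ and $T\subseteq R[z]$, then $z\notin T$, as $T$ has no centre. The restrictions of the $\bc^J$ to $R[z]$ form a $T$-box in $D_z$ with $T\subseteq R(z)$, so $(H_{r+1})$ applies.
\end{itemize}

\noindent{\it Step 3. The difference of $f$ over every $(S\cup\{x\})$-box in $D_x$ is zero.}

By subdividing, we may assume that the edges $\at{\delta^y}{y}$, for $y\in S\cup\{x\}$, satisfy $\|(\delta_i^y)^+\|\leq\eta$. Let $a$ be the base. For each $i$, choose a category $b(i)$ with $a_i(x)_{b(i)}\geq1/p$. For $y\in S$, put
$$\gamma_i^y=(\delta_i^y)^+-\|(\delta_i^y)^+\|\,e_{b(i)},$$
and split the edge of $y$ into three consecutive steps:
$$\at{\delta^y}{y}=\at{\gamma^y}{x}+\big(\at{\delta^y}{y}-\at{\delta^y}{x}\big)+\at{\delta^y-\gamma^y}{x}.$$
We check that all the new corners lie in $D_x$. The row of $y\in S$ is always $a_i(y)$ or $a_i(y)+\delta_i^y$. The row of $x$ is $a_i(x)$ or $a_i(x)+\delta_i^x$, plus one of the vectors
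$$0,\qquad\gamma_i^y,\qquad\gamma_i^y-\delta_i^y=(\delta_i^y)^--\|(\delta_i^y)^+\|\,e_{b(i)}$$
for each $y\in S$. These vectors are nonnegative outside $b(i)$, and the entry $b(i)$ of the row stays at least $1/p-(k+1)\eta=0$. Finally, the sum of the rows over $R[x]$ is at most
$$a_i(R[x])+\sum_{y\in S\cup\{x\}}(\delta_i^y)^+.$$
Each entry of this bound is attained at a corner of the unsplit box, and is therefore at most $h$.

The positive parts of $\gamma_i^y$ and $\delta_i^y-\gamma_i^y$ have norm at most $\eta$. So each of the $3^r$ resulting boxes is of the kind treated in Step 2.

\medskip\noindent{\it Step 4. The difference of $f$ over every $S$-box in $D_x$ is zero.}

Let the box have base $a$ and edges $\at{\delta^y}{y}$. We translate it inside $D_x$ by replacing each $a_i(x)$ with a row whose entry $t$ is zero. If $m>p$, any such row will do. If $m=p$, the row must lie below
$$\one-a_i(R(x))-\sum_{y\in S}(\delta_i^y)^+.$$
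This vector is nonnegative and its entries outside $t$ sum to at least $p-1-2k\geq1$, so a suitable row exists. By Zero Unanimity, $f$ vanishes at all corners of the translated box. The two boxes together form an $(S\cup\{x\})$-box, so the claim follows from Step 3.

\medskip\noindent{\it Step 5. Conclusion.}

By induction, $(H_1)$ holds: within $D_x$, changing the rows of one object of $R(x)$ does not change $\alpha_x$. Let $a,a'\in D_x$ coincide on $x$. If $m>p$, we can pass from $a$ to $a'$ one object at a time.

If $m=p$, write $R(x)=\{y_1,\ldots,y_l\}$. For $j=1,\ldots,l$ in turn, replace both $a_i(y_j)$ and $a_i'(y_j)$ by a common row lying below
$$\one-\max\big\{a_i(R[x]\setminus\{y_j\}),\ a_i'(R[x]\setminus\{y_j\})\big\},$$
where $a$ and $a'$ denote the current arrays. This vector is nonnegative and its entries sum to at least $p-2k\geq1$, so the row exists. Both arrays stay in $D_x$, and at the end they are equal. In either case, $\alpha_x(a)=\alpha_x(a')$.
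\end{proof}

Our constructions use three observations. Let $\rho_t(x)=\max_ic_i(x)_t-\min_ic_i(x)_t$.
\begin{itemize}
\item[(a)] The mean $\bar c(x)_t$ is at distance at least $\rho_t(x)/n$ from both the smallest and the largest individual degree. So changing it by at most this amount respects Fuzzy Consensus.
\item[(b)] If at every profile the social totals are a convex combination of the individual totals, then they are at least $\one$ and Optimality holds. The coefficients may depend on the profile.
\item[(c)] An anonymous WAM is the Arithmetic Mean. To see this, let individual $i$ report one classification and all the others a second one. The outcome does not depend on $i$, so neither does $w_i$. If $m>p$, the two classifications can be given different totals. Hence an anonymous FCAF with weighted totals then satisfies $\alpha(\bc)(X)=\bar c(X)$ for all $\bc$.
\end{itemize}
We also write $d_i(A)=c_i(A)_1-\bar c(A)_1$, so that $\sum_id_i(A)=0$ and $|d_i(A)|\leq|A|$.

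\begin{proof}[Proof of Theorem~\ref{main}]
If $m\geq\max\{p,3\}+2k$, then \eqref{hyp} holds. The FCAF is independent by Lemma~\ref{collapse}, and so it is a WAM by the theorem of \citet{fioravanti}. If the inequality fails, we are in one of the two cases below. In each we construct a regular rule whose totals sometimes differ from $\bar c(X)$, which suffices by (c).

\medskip\noindent{\it Case 1: $p<m<p+2k$.} Here a few objects can prove that the individuals disagree on the totals. Let $\theta=(m-p+2)/2\geq3/2$, and take a set $A$ of $\min\{k+1,m-p+1\}$ objects. Then $|A|>\theta$. Fix $x\in A$, let $R(x)=A\setminus\{x\}$, and let all the other relevance sets be empty. Define
$$g(\bc)=\min\Big\{\rho_1(x),\ \rho_2(x),\ \max_i\,(c_i(A)_1-\theta)^+,\ \max_i\,(c_i(A)_2-\theta)^+\Big\}.$$
Let $\alpha(\bc)$ coincide with $\bar c$, except that
$$\alpha(\bc)(x)=\bar c(x)+\frac{g(\bc)}{2n}(e_1-e_2).$$
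This rule is anonymous and continuous, and satisfies Fuzzy Consensus by (a).

Suppose that $g(\bc)>0$. Then $c_i(X)_1>\theta$ and $c_j(X)_2>\theta$ for some $i$ and $j$. Every fuzzy classification satisfies $c(X)_1+c(X)_2\leq2\theta$, so $c_j(X)_1<\theta$ and $c_i(X)_2<\theta$. The individuals disagree on both totals that we have altered, and so Optimality holds. Moreover, $\bar c(X)_2\geq1+(\theta-1)/n\geq1+1/(2n)$ and $g\leq1$, so the outcome is a fuzzy classification.

Finally, $g>0$ when individual 1 assigns all of $A$ to category 1 and individual 2 assigns all of $A$ to category 2. Such a profile exists because $m-|A|\geq p-1$.

\medskip\noindent{\it Case 2: $p=2$ and $m=2k+2$.} Here two blocks of objects play the role of the two objects in the exceptional case $m=p=2$ \citep{wagner,fioravanti}. Split $X$ into sets $A$ and $B$ of size $k+1$, order each of them, and let $R(x)$ be the set of predecessors of $x$ in its own block. With $\varepsilon=1/(2mn)$, define
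$$\alpha(\bc)(x)=\sum_i\Big(\frac1n\pm\varepsilon\big(d_i(x)+2d_i(R(x))\big)\Big)c_i(x),$$
with the plus sign on $A$ and the minus sign on $B$. The coefficients are nonnegative and sum to one. So the rule satisfies Fuzzy Consensus, and it is clearly anonymous and continuous.

Since $\sum_{x\in A}d_i(x)\big(d_i(x)+2d_i(R(x))\big)=d_i(A)^2$, and likewise for $B$, we obtain
\begin{align*}
\alpha(\bc)(X)_1&=\bar c(X)_1+\varepsilon\sum_i\big(d_i(A)^2-d_i(B)^2\big)\\
&=\sum_i\Big(\frac1n+\varepsilon\big(d_i(A)-d_i(B)\big)\Big)c_i(X)_1.
\end{align*}
The last expression is a convex combination, and the same coefficients give the total of category 2. So (b) applies. When the individuals disagree about exactly one object, the first line shows that the totals differ from $\bar c(X)$.
\end{proof}

The Arithmetic Mean is regular, and so is the rule built in each case. Together with (c), this gives the following corollary.

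\begin{coro}
Let $m>p\geq2$ and $k\geq1$. The Arithmetic Mean is the only optimal, zero unanimous, anonymous and one-way $k$-independent FCAF if, and only if, $m\geq\max\{p,3\}+2k$. The same holds with Fuzzy Consensus in place of Zero Unanimity, and also if continuity is added.
\end{coro}

When $m=p$, all totals equal one and the first construction is not available. The next result determines the largest admissible $k$ to within one.

\begin{propi}\label{square}
Let $m=p\geq3$ and $k\geq1$. If $m\geq2k+3$, every zero unanimous and one-way $k$-independent FCAF is a Weighted Arithmetic Mean. If $m\leq2k$, this is false, even under Fuzzy Consensus.
\end{propi}

\begin{proof}
Optimality is automatic, so the first claim follows from Lemma~\ref{collapse} and the theorem of \citet{fioravanti}.

For the second, split $X$ into sets $A$ and $B$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, both at most $k$. Let $\alpha(\bc)=c_1$ if all the individual classifications coincide on $A$, and $\alpha(\bc)=\bar c$ otherwise. This rule satisfies Fuzzy Consensus and always agrees with $\bar c$ on $A$. So we can take $R(x)=\emptyset$ on $A$ and $R(x)=A$ on $B$. If it were a WAM, a profile in which individual 1 alone deviates would give $w_1=1/n$ when she deviates on $A$, and $w_1=1$ when she only swaps two distinct rows of $B$.
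\end{proof}

We now allow mutual relevance. The characterization is then lost at once.

\begin{propi}\label{mutual}
For all $m\geq p\geq2$ there is a regular $1$-independent FCAF, with a single pair of linked objects, that is not a Weighted Arithmetic Mean.
\end{propi}

\begin{proof}
Fix two objects $x$ and $y$, and let $g=\min\{\rho_1(x),\rho_2(x),\rho_1(y),\rho_2(y)\}$. Starting from $\bar c$, add $\frac gn(e_1-e_2)$ to the row of $x$ and subtract it from the row of $y$. The totals do not change, so the rule is regular by (a) and (b). We have $g>0$ when one individual assigns $x,y$ to categories $1,2$ and another assigns them to $2,1$. By (c), the rule is not a WAM.
\end{proof}

This rule still has weighted totals. Our second theorem says how long that property lasts.

\begin{teo}\label{second}
Let $m>p\geq2$ and $k\geq60$. Every optimal, zero unanimous and $k$-independent FCAF has weighted totals if, and only if,
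$$m\geq p+2k\qquad\text{and}\qquad m>\frac{(k+2)^2}{4}.$$
For every $k\geq1$, if either inequality fails, there is a regular $k$-independent FCAF without weighted totals. For every $k\geq1$, the two inequalities are sufficient if the second is replaced by $m\geq k^2/4+5k+6$.
\end{teo}

The proof needs a combinatorial lemma. Given $S\subseteq X$ and an injection $u:S\to X\setminus S$, we call $u(y)$ the {\it partner} of $y$. A {\it transversal} is a set made of exactly one element of each pair $\{y,u(y)\}$. A family $\mathcal F$ of sets has the {\it exchange property} if, for every $S\in\mathcal F$ and every such injection, some transversal other than $S$ belongs to $\mathcal F$.

\begin{lema}\label{graph}
Let $R$ have degree at most $k$ and satisfy $R[x]=L[x]$ for all $x$. Suppose that $k\geq60$ and $m>(k+2)^2/4$, or that $m\geq k^2/4+5k+6$. Let $s\geq2$. Then no nonempty family of sets of size $s$, each having a centre, has the exchange property.
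\end{lema}

\begin{proof}
Suppose that $\mathcal F$ is such a family, and note that $s\leq k+1$.

\medskip\noindent{\it Choosing partners.} Let $S\in\mathcal F$ have a centre $x$, and let $y_0\in S\setminus\{x\}$. Suppose that we are given sets $W_y\subseteq U(x)$, for $y\in S$, with $W_{y_0}\neq\emptyset$ and $|W_y|\geq3k+2$ for $y\neq y_0$. Choose $u(y_0)\in W_{y_0}$, and then choose distinct partners
$$u(y)\in W_y\setminus\big(L[y_0]\cup L[u(y_0)]\big),\qquad y\neq y_0.$$
This is possible because at most $(2k+2)+(k-1)$ objects are excluded at each choice. The object $u(y_0)$ is linked to neither $x$ nor $u(x)$, and every other partner is linked to neither $y_0$ nor $u(y_0)$. So no partner is a centre of a transversal. By the exchange property,
\begin{equation}\label{transversal}
\text{some transversal }T\neq S\text{ belongs to }\mathcal F\text{, and all its centres lie in }S.
\end{equation}

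\noindent{\it Choosing $S$.} Under the second hypothesis of the lemma, let $S$ be any member of $\mathcal F$. Under the first, we show that $S$ can be chosen with at most seven centres. Take any $S_0\in\mathcal F$, with a centre $x$. Each element of $S_0$ has a link inside $S_0$, so at most $(k+1)(k-1)$ links leave $S_0$. Hence the set $W$ of objects in $U(x)$ that are linked to at most seven elements of $S_0$ satisfies
$$|W|\geq m-(k+1)-k^2/8>k^2/8\geq3k+2.$$
Choose partners for $S_0$ with $W_y=W$ for all $y$. The transversal in \eqref{transversal} contains a partner, and all its centres are elements of $S_0$ linked to that partner. We take this transversal as $S$.

\medskip\noindent{\it Choosing the sets $W_y$.} Let $Z\neq\emptyset$ be the set of centres of $S$, and let $Y=S\setminus Z$. For $v\in Y$, the set $M(v)=S\setminus L[v]$ is nonempty and contained in $Y$. Choose $\phi(v)\in M(v)$ for every $v\in Y$ so as to minimize $\sum_{y\in S}j_y^2$, where $j_y=|\phi^{-1}(y)|$. By minimality,
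\begin{equation}\label{balance}
\phi(v)=y\ \text{ and }\ y'\in M(v)\quad\text{imply}\quad j_{y'}\geq j_y-1.
\end{equation}
For $y\in S$, put $K_y=Z\cup\phi^{-1}(y)$ and $W_y=X\setminus L[K_y]$.

If $j_y\geq2$, then \eqref{balance} gives $|M(v)|\leq s/(j_y-1)$ for each $v\in\phi^{-1}(y)$. Therefore $\sum_{v\in\phi^{-1}(y)}|M(v)|\leq2s$, and this is also true if $j_y\leq1$. An element of $Z$ has at most $k+1-s$ links outside $S$, and an element $v\in Y$ has at most $k+1-s+|M(v)|$. Thus
\begin{equation}\label{cover}
|L[K_y]|\leq3s+|K_y|(k+1-s).
\end{equation}
The right-hand side is at most $s(k+4-s)\leq(k+4)^2/4$. So under the second hypothesis, $|W_y|\geq3k+2$ for all $y$.

Under the first hypothesis, suppose first that $j_y\leq(|Y|+1)/2$. Since $|Z|\leq7$, we have $|K_y|\leq(s+8)/2$, and \eqref{cover} yields
$$|W_y|>\frac{(k+2)^2}4-\frac{(k+9)^2}8-3(k+1)\geq3k+2.$$
The last inequality is equivalent to $k^2-58k-113\geq0$, which holds for $k\geq60$.

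At most one $y$ has $j_y>(|Y|+1)/2$. If there is one, it belongs to $Y$, and we take it as $y_0$. By \eqref{balance}, $M(v)=\{y_0\}$ for every $v\in\phi^{-1}(y_0)$, since a second element of $M(v)$ would give $|Y|\geq2j_{y_0}-1$. So the elements of $K_{y_0}$ are pairwise linked. With $q=|K_{y_0}|$, this gives
$$|L[K_{y_0}]|\leq q(k+2-q)\leq(k+2)^2/4<m,$$
and hence $W_{y_0}\neq\emptyset$.

\medskip\noindent{\it The contradiction.} Under either hypothesis we can choose partners $u(y)\in W_y$ and obtain $T$ as in \eqref{transversal}. Let $v\in S$ be a centre of $T$. If $v\in Z$, it is linked to no partner, although $T$ contains one. If $v\in Y$, it is linked to neither $\phi(v)$ nor $u(\phi(v))$, although $T$ contains one of them. Both cases are impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{second}]
We begin with sufficiency. Assume $m\geq p+2k$ and either hypothesis of Lemma~\ref{graph}. Enlarging the relevance sets, we may assume that $R[x]=L[x]$ for all $x$. At least $p$ objects lie outside $R[x]$, so every array of rows on $R[x]$ extends to a profile. Hence the social row $\alpha_x(a)$ of $x$, and the sum $F(a)=\sum_x\alpha_x(a)$, are defined for every array $a$ of rows on $X$, whether or not it is a profile. Each $\alpha_x$ satisfies Zero Unanimity on this domain.

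Fix $t\in P$. Let $a^A$ be the array that coincides with $a$ on $A$ and has all its other rows equal to $e_t$. M\"obius inversion \citep{rota} gives
$$F(a)_t=\sum_{S\subseteq X}F_S(a),\qquad\text{where}\qquad F_S(a)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}F(a^A)_t.$$
The term $F_S$ depends only on the rows in $S$, and it vanishes if all the rows of some object of $S$ equal $e_t$.

If $S\neq\emptyset$ has no centre, then $F_S\equiv0$. Indeed, $\alpha_x$ contributes nothing to $F_S$ if $S\not\subseteq R[x]$. It also contributes nothing if $x\notin S$, since then $\alpha_x(a^A)=e_t$ for all $A\subseteq S$ by Zero Unanimity.

Let $s$ be the largest size of a set with $F_S\not\equiv0$, and let $\mathcal F$ be the family of such sets of size $s$. Suppose that $s\geq2$. We show that $\mathcal F$ has the exchange property.\footnote{Alternating sums over disjoint pairs are a standard device in design theory; see \citet{graver}.} Take $S\in\mathcal F$, an array $a$ with $F_S(a)\neq0$, an injection $u:S\to X\setminus S$, and a category $t'\neq t$. For $y\in S$ and $i\in N$, write $\lambda=a_i(y)_t$, and consider two positions for the rows of the pair $(y,u(y))$:
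$$\big(e_t,\ a_i(y)-\lambda e_t+\lambda e_{t'}\big)\qquad\text{and}\qquad\big(a_i(y),\ (1-\lambda)e_t+\lambda e_{t'}\big).$$
The two rows have the same sum in both positions, with one unit in category $t$ and one unit outside it. So the pairs leave the categories other than $t$ short by at most $p-2$ units in all. There remain $m-2s\geq p-2$ objects, and we give them fixed rows that cover this shortfall and have degree zero in $t$.

Letting each pair take either position, the same for all individuals, we obtain a box of $2^s$ profiles. In each of them, every individual total of category $t$ equals $s$. By Optimality, the difference of $F(\cdot)_t$ over the box is zero. A term $F_A$ contributes to this difference only if $A$ meets every pair, and then the maximality of $s$ makes $A$ a transversal. The term $F_S$ contributes $F_S(a)\neq0$. So another transversal belongs to $\mathcal F$, which contradicts Lemma~\ref{graph}.

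Therefore, for every $t$, the function $F(\cdot)_t$ is a sum of functions of single objects. Now take $e_1$ as the default row in the notation $a^A$, and define $\beta(\bc)(x)=\alpha_x(\bc^{\{x\}})$. By Zero Unanimity, $F(\bc^\emptyset)=me_1$ and $F(\bc^{\{x\}})=\beta(\bc)(x)+(m-1)e_1$. Hence
$$\alpha(\bc)(X)=F(\bc^\emptyset)+\sum_x\big(F(\bc^{\{x\}})-F(\bc^\emptyset)\big)=\beta(\bc)(X).$$
So $\beta$ is an optimal FCAF, and it is independent and zero unanimous by construction. By the theorem of \citet{fioravanti} it is a WAM, and thus $\alpha$ has weighted totals.

\medskip
For necessity, let $k\geq1$. If $m<p+2k$, we use the rule of Case 1 in the proof of Theorem~\ref{main}. Suppose that $m\leq(k+2)^2/4$. Let $q=\lfloor k/2\rfloor+1$, so that $q(k+2-q)=\lfloor(k+2)^2/4\rfloor\geq m$. Divide $X$ into at most $q$ nonempty groups of at most $k+2-q$ objects, and name a leader $x$ for each group $G_x$. The objects relevant to a leader are the other leaders and the rest of its own group. The remaining relevance sets are empty. This structure has degree at most $(q-1)+(k+1-q)=k$.

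Let $g(\bc)$ be the minimum of $\rho_t(x)$ over all leaders $x$ and categories $t$, and fix one leader $x_0$. The objects that are not leaders are classified by $\bar c$, and for a leader $x$ we set
$$\alpha(\bc)(x)=\bar c(x)+\frac{g(\bc)}{mn^2}\sum_id_i(x_0)\,c_i(G_x).$$
The entries of the added vector sum to zero and have absolute value at most $g(\bc)/n$, so (a) applies. The totals are
$$\alpha(\bc)(X)=\sum_i\Big(\frac1n+\frac{g(\bc)\,d_i(x_0)}{mn^2}\Big)c_i(X),$$
so (b) applies too. The rule is anonymous and continuous, and hence regular.

Since $m>p$, there is a row $\pi\geq\one/m$ with $\pi_t\neq1/p$ for all $t$. Let individual 1 give every object the row $\pi$, and let the others give every object the row $\one/p$. Then $g>0$ and $\sum_id_i(x_0)c_i(X)_1=m\sum_id_i(x_0)^2>0$. The totals differ from $\bar c(X)$, so by (c) the rule does not have weighted totals.
\end{proof}

\subsection{Independence of the Axioms in Theorem~\ref{main}}\label{indep}

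Let $k\geq2$ and $m\geq\max\{p,3\}+2k$. Each of the following rules is anonymous and differs from the Arithmetic Mean, so it is not a WAM. The first two show that the redundancies found by \citet{meng} under Independence do not extend to our setting.

\begin{itemize}
\item \emph{All but Optimality:} fix objects $x$ and $y$, and let
$$g=\min\{\rho_1(x),\ \rho_2(x),\ (\bar c(\{x,y\})_2-1)^+\}.$$
Starting from $\bar c$, add $\frac gn(e_1-e_2)$ to the row of $x$. Category 2 keeps a total of at least one, Fuzzy Consensus holds, and the only link is $y\in R(x)$. We have $g>0$ when everybody assigns $y$ to category 2 and the individuals are split between categories 1 and 2 on $x$.

\item \emph{All but Zero Unanimity:} give three objects $x,y,z$ the rows $\bar c(y),\bar c(z),\bar c(x)$, respectively, and use $\bar c$ elsewhere. This rule is optimal and one-way $2$-independent.

\item \emph{All but one-way relevance:} the rule of Proposition~\ref{mutual}.
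\end{itemize}

\section{Final Remarks}\label{remarks}

The Weighted Arithmetic Means need much less than Independence. With one-way relevance and few categories, each object may be linked to almost half of the others, and Optimality and Zero Unanimity still force the rule to ignore every link. For $m>p$ the limit is exact, and Anonymity, continuity and Fuzzy Consensus do not move it. Mutual relevance is more permissive. Two objects can trade shares, and a group of about $\sqrt m$ mutually linked objects can make the weights on the totals depend on the profile.

Two ranges are not settled here. Proposition~\ref{square} leaves open the cases $m=p\in\{2k+1,2k+2\}$. In Theorem~\ref{second}, we have not tried to optimize the condition $k\geq60$, although some such condition is needed: for $k\leq4$, the rule of Case 2 has $m=2k+2>(k+2)^2/4$ objects and does not have weighted totals. It would also be of interest to describe all the relevance structures that force a Weighted Arithmetic Mean, including those of large degree.

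\begin{thebibliography}{99}

\bibitem[Acz\'el et al.(1984)]{aczel}
Acz\'el, J., Ng, C.T., Wagner, C. (1984). Aggregation theorems for allocation problems. \emph{SIAM Journal on Algebraic and Discrete Methods} 5, 1--8.

\bibitem[Alcantud et al.(2019)]{alcantud}
Alcantud, J.C.R., D\'iaz, S., Montes, S. (2019). Liberalism and dictatorship in the problem of fuzzy classification. \emph{International Journal of Approximate Reasoning} 110, 82--95.

\bibitem[Cailloux et al.(2024)]{cailloux}
Cailloux, O., Hervouin, M., Ozkes, A.I., Sanver, M.R. (2024). Classification aggregation without unanimity. \emph{Mathematical Social Sciences} 128, 6--9.

\bibitem[Campbell and Kelly(2000)]{campbell}
Campbell, D.E., Kelly, J.S. (2000). Information and preference aggregation. \emph{Social Choice and Welfare} 17, 3--24.

\bibitem[Dietrich(2015)]{dietrich}
Dietrich, F. (2015). Aggregation theory and the relevance of some issues to others. \emph{Journal of Economic Theory} 160, 463--493.

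\bibitem[Filmus(2026)]{filmus}
Filmus, Y. (2026). Classification aggregation: a quantitative impossibility theorem. arXiv:2605.17136.

\bibitem[Fioravanti(2025)]{fioravanti}
Fioravanti, F. (2025). Fuzzy classification aggregation. \emph{Mathematical Social Sciences}. arXiv:2402.17620.

\bibitem[Fioravanti et al.(2026)]{multiple}
Fioravanti, F., Kurata, L., Stamatis, V. (2026). Classification aggregation with multiple memberships. arXiv:2611.02984.

\bibitem[Fleurbaey et al.(2005)]{fleurbaey}
Fleurbaey, M., Suzumura, K., Tadenuma, K. (2005). Arrovian aggregation in economic environments: how much should we know about indifference surfaces? \emph{Journal of Economic Theory} 124, 22--44.

\bibitem[Graver and Jurkat(1973)]{graver}
Graver, J.E., Jurkat, W.B. (1973). The module structure of integral designs. \emph{Journal of Combinatorial Theory, Series A} 15, 75--90.

\bibitem[Kasher and Rubinstein(1997)]{kasher}
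Kasher, A., Rubinstein, A. (1997). On the question ``Who is a J?'': a social choice approach. \emph{Logique et Analyse} 160, 385--395.

\bibitem[Maniquet and Mongin(2016)]{maniquet}
Maniquet, F., Mongin, P. (2016). A theorem on aggregating classifications. \emph{Mathematical Social Sciences} 79, 6--10.

\bibitem[Meng(2025)]{meng}
Meng, Z. (2025). Two unanimous plans and the cost of limiting influence in classification aggregation. arXiv:2507.05297, revised version.

\bibitem[Rota(1964)]{rota}
Rota, G.-C. (1964). On the foundations of combinatorial theory I. Theory of M\"obius functions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 2, 340--368.

\bibitem[Wagner(1982)]{wagner}
Wagner, C. (1982). Allocation, Lehrer models, and the consensus of probabilities. \emph{Theory and Decision} 14, 207--220.

\end{thebibliography}

\end{document}
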